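## THE CRITICAL EXPONENT 3/2 IN THE STRONG LAW FOR L-STATISTICS UNDER A TRANSLATION CONDITION

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

Let $L_n=\sum_{i\le n}g(U_{n:i})\int_{(i-1)/n}^{i/n}J\,d\lambda$, where the $U_{n:i}$ are the order statistics of an iid uniform sample, $J$ is integrable and $g$ is Borel measurable. We ask when boundedness of the products $g(\cdot+h)J$ in $\mathbb L_r$, for $h$ near zero, forces $L_n\to\int_0^1Jg\,d\lambda$. The answer is $r>1$ for convergence in probability and $r>3/2$ for almost sure convergence. When $g$ and $J$ carry different exponents, we find the exact region for the strong law, including its boundary, and construct almost surely unbounded $L$-statistics outside it. The corresponding moment problem is solved for concomitants that are independent of the ranked variables.

**Key words:** $L$-statistics, Law of Large Numbers, Maximal Inequality, Concomitants.

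**AMS (MOS) subject classifications:** 60F15, 62G30.

### 1. Introduction

Early strong laws of large numbers (SLLN) for $L$-statistics are due to Wellner [12] and Helmers [7], and Mason [10] gave a characterization for power weights and monotone $g$. For a function $g$ that is merely Borel measurable there are two basic results. Van Zwet [14] proved the SLLN when $g\in\mathbb L_p$, the score function $J$ is in $\mathbb L_q$, and $1/p+1/q=1$. Norvaiša [11, Theorem 5.2] proved it when the two extreme summands are negligible and

$$\int_0^1\sup_{s\in W(t)}|g(s)|\,|J(t)|\,dt<\infty, \tag{1.1}$$

where $W(t)$ is an explicit interval around $t$. He gave a similar condition for the weak law (WLLN). The later papers [1], [3] and [13] treat dependent observations, for monotone or continuous $g$ or for conjugate exponents.

For $u$-shaped $g$, Norvaiša's conditions take the form $\int|g(\phi(t))J(t)|\,dt<\infty$ for certain displacements $\phi$ of the argument [11, Corollary 2.1]. For general $g$ the supremum in (1.1) is much more restrictive, since it excludes interior singularities of $g$ near the support of $J$. We determine to what extent the supremum can be moved outside the integral. A literal interchange destroys both laws. Raising the integrand to any power greater than $1$ restores the WLLN, whereas the SLLN needs a power greater than $3/2$.

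The method also applies to linear functions of concomitants, which arise for example as estimators of weighted allocations [6]. When the concomitants are independent of the ranked variables, the theorems of Cuzick [4] and of Bai, Cheng and Zhang [2] on weighted sums give the SLLN for conjugate exponents. We find the exact region in this case. On the diagonal it lowers the required exponent from $2$ to $3/2$.

Several of the tools are borrowed. Lemma 3.2 adapts the moment argument of Khas'minskii [9], and Lemma 3.3 is an elementary instance of the smoothing by a random path used by Davie [5]. Section 4 combines them with Kolmogorov's chaining and a square function estimate of a kind familiar in ergodic theory. I have not found the resulting theorems in the literature.

### 2. Results

Let $\lambda$ be Lebesgue measure and let $U_1,U_2,\dots$ be iid and uniform on $T=(0,1)$. Write $\mathbb G_n$ for the empirical df of the first $n$ observations. Put $I_{ni}=((i-1)/n,i/n]$ and $\mathbb G_n^{-1}=U_{n:i}$ on $I_{ni}$. Throughout, $g$ and $J$ are real Borel functions on $T$, extended by zero to $\mathbb R$, and $J$ is integrable. Set

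$$L_n(J,g):=\sum_{i=1}^n g(U_{n:i})\int_{I_{ni}}J\,d\lambda=\int_T g(\mathbb G_n^{-1})J\,d\lambda. \tag{2.1}$$

The SLLN (the WLLN) means that $L_n(J,g)\to\int_TJg\,d\lambda$ almost surely (in probability). A sample with df $F$ is covered by using $g\circ F^{-1}$ in place of $g$.

Our first condition is

$$\sup_{|h|\le\delta}\int_T|g(t+h)J(t)|^r\,dt<\infty\quad\text{for some }\delta>0. \tag{2.2}$$

For $R\ge1$, let $\mathcal B_R$ be the class of maps $\phi:T\to T$ whose difference quotients all lie in $[1/R,R]$. Theorem 5.3, Proposition 6.1 and Theorem 6.3 give the following.

**Corollary 2.1:** *Let $1\le r<\infty$. Then:*

(1) *every pair $(J,g)$ with (2.2) satisfies the WLLN if and only if $r>1$;*

(2) *every pair $(J,g)$ with (2.2) satisfies the SLLN if and only if $r>3/2$.*

*For $r<3/2$ the SLLN can fail even if, in addition, $\sup_{\phi\in\mathcal B_R}\int_T|g(\phi)J|^r\,d\lambda<\infty$ for every $R$.*

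The exponent has a simple informal explanation. While the sample size doubles from $n$ to $2n$, the normalized rank of each observation moves across about $\sqrt n$ of the cells $I_{ni}$. Thus about $n^{3/2}$ products of a value of $g$ and a value of $J$ are formed, and each is divided by a number of order $n$.

The main result allows separate exponents:

$$\sup_{|h|\le\delta}\int_T(1+|g(t+h)|)^p(1+|J(t)|)^q\,dt<\infty\quad\text{for some }\delta>0. \tag{2.3}$$

It combines Theorems 5.3 and 6.3.

**Corollary 2.2:** *Let $1\le p,q<\infty$. Every pair $(J,g)$ with (2.3) satisfies the SLLN if and only if either*

$$\frac1p+\frac1{2q}<1\quad\text{and}\quad\frac1{2p}+\frac1q<1, \tag{2.4}$$

*or*

$$\frac1{2p}+\frac1q=1\quad\text{and}\quad p\ge\frac52. \tag{2.5}$$

*In all other cases there are nonnegative $J$ and $g$ with (2.3) for which $\limsup_nL_n(J,g)=\infty$ a.s.*

If only $h=0$ is used in (2.3), the range $1/p+1/q\le1$ given by van Zwet's theorem cannot be enlarged (Proposition 6.1). Our sufficient conditions complement those of [11] and [14] and do not contain them. They can be combined by linearity, for instance by applying [11] to the part of $g$ near the endpoints and Corollary 2.2 to the rest.

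Some arguments will be given for iid pairs $(U_i,Y_i)$. Let $\Delta_{ni}=(\mathbb G_n(U_i)-1/n,\mathbb G_n(U_i)]$ be the cell assigned to $U_i$, and put

$$\Lambda_n:=\sum_{i=1}^nY_i\int_{\Delta_{ni}}J\,d\lambda,\qquad M_n:=\max_{i\le n}|Y_i|\int_{\Delta_{ni}}|J|\,d\lambda. \tag{2.6}$$

Then $\Lambda_n$ is a linear function of concomitants, and $\Lambda_n=L_n(J,g)$ a.s. when $Y_i=g(U_i)$.

Sections 3 and 4 contain the auxiliary inequalities. The laws of large numbers are proved in Section 5 and the examples are constructed in Section 6. Section 7 treats independent concomitants.

### 3. Moment Inequalities

For a rv $\xi$ and an integer $k\ge1$, write $\|\xi\|_k=(E|\xi|^k)^{1/k}$. In this section and the next, constants depend only on their subscripts. We use the Hoeffding–Azuma inequality (cf. [8]) in the following form: a sum of martingale differences bounded by constants $d_i$ has $k$-norm at most $C_k(\sum d_i^2)^{1/2}$.

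Let $S_0=0,S_1,S_2,\dots$ be the partial sums of iid standard exponential rv's. Let $\mathcal F_j=\sigma(S_0,\dots,S_j)$, and let $\gamma_l$ be the density of $S_l$.

**Lemma 3.1:** *Let $n\ge2$ and $\nu=\lceil n/2\rceil$. The density of $(U_{n:1},\dots,U_{n:\nu})$ is at most twice that of $(S_1/n,\dots,S_\nu/n)$. Moreover, for $l\ge1$ and $z\in\mathbb R$,*

$$\sup\gamma_l\le l^{-1/2},\qquad\gamma_l(l+z)\le2l^{-1/2}e^{-|z|/(2\sqrt l)}. \tag{3.1}$$

**Proof:** Put $\pi_m(y)=y^me^{-y}/m!$ for $y\ge0$. Stirling's bounds give $\pi_m\le(2\pi m)^{-1/2}$ and $\pi_m(m)\ge1/(e\sqrt m)$ for $m\ge1$. At a point $0<x_1<\dots<x_\nu<1$ the ratio of the two densities is $\pi_{n-\nu}(n(1-x_\nu))/\pi_n(n)$. This is less than $2$ because $n-\nu\ge n/3$.

The first bound in (3.1) follows from $\gamma_l=\pi_{l-1}$. For the second, use the identity

$$\gamma_l(y)=(1-s)^{1-l}e^{-sy}\gamma_l((1-s)y)$$

with $s=\pm1/(2\sqrt l)$, together with $(1-s)^{-l}e^{-sl}\le e^{ls^2}=e^{1/4}$. $\square$

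For nonnegative numbers $V_i$ we have

$$\Big(\sum_iV_i-(k-1)\max_iV_i\Big)_+^k\le k!\sum_{i_1<\dots<i_k}V_{i_1}\cdots V_{i_k}. \tag{3.2}$$

Indeed, the right side is the sum over all $k$-tuples of distinct indices. When these are summed out one at a time, at most $k-1$ terms are missing at each step.

**Lemma 3.2:** *Let $H\ge0$ be a Borel function on $\mathbb R^2$ with $H(t,x)=0$ for $t\notin(0,1/2]$. Suppose that $\int H(t,t+h)\,dt\le\kappa$ for all $h\in\mathbb R$, where $\kappa>0$. Put $V_i=\int_{I_{ni}}H(t,U_{n:i})\,dt$. Then, for $n\ge2$,*

$$\Big\|\Big(\sum_iV_i-(k-1)\max_iV_i\Big)_+\Big\|_k\le C_k\eta,$$

*where $\eta=\kappa\log n$. If $H\le1$ and $\kappa\le1$, one may instead take $\eta=\kappa\log(e/\kappa)$.*

**Proof:** Only the indices $i\le\nu$ contribute, so by Lemma 3.1 we may replace $U_{n:i}$ by $S_i/n$.

Fix $j\ge0$. For an integer $a\ge0$, let $D_a$ be the union of the cells $I_{n,j+l}$ with $2^a\le l<2^{a+1}$. If $t$ lies in such a cell, the conditional density of $S_{j+l}/n-t$ given $\mathcal F_j$ is $h\mapsto n\gamma_l(nt+nh-S_j)$. Since $|nt-j-l|\le1$, (3.1) bounds this density by

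$$\rho_a(h)=4n2^{-a/2}\exp\big(-2^{-(a+3)/2}|nh+j-S_j|\big).$$

This function does not depend on $t$ or $l$, and its integral is $16\sqrt2$. By Fubini's theorem,

$$E\Big(\sum_{i>j}V_i\,\Big|\,\mathcal F_j\Big)\le16\sqrt2\sum_{a:\,2^a\le n}\ \sup_h\int_{D_a}H(t,t+h)\,dt.$$

Each supremum is at most $\kappa$, and at most $\min(\kappa,2^a/n)$ when $H\le1$. In both cases the right side is at most $C\eta$. Successive conditioning gives

$$E\sum_{i_1<\dots<i_k}V_{i_1}\cdots V_{i_k}\le(C\eta)^k,$$

and (3.2) completes the proof. $\square$

For the rest of this section and in Section 4, $f$ and $w$ are Borel functions from $\mathbb R$ to $[0,1]$, vanishing outside $T$ and outside $(0,1/2]$, respectively. For $\epsilon>0$ put

$$f_\epsilon(x)=\frac1{2\epsilon}\int_{-\epsilon}^{\epsilon}f(x+h)\,dh,\qquad x\in\mathbb R.$$

The function $f_\epsilon$ is Lipschitz with constant at most $1/\epsilon$.

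**Lemma 3.3:** *For $n\ge2$ and $\epsilon>0$,*

$$\|L_n(w,f-f_\epsilon)\|_k\le C_k\big[(\epsilon\sqrt n)^{1/2}+n^{-1/2}\big].$$

**Proof:** We may assume $\epsilon\sqrt n\le1$. Put $u=f-f_\epsilon$ and $l=\lceil\epsilon n^{3/2}\rceil\le n$. By Lemma 3.1 it suffices to estimate the sum of the rv's $\xi_i=u(S_i/n)\int_{I_{ni}}w\,d\lambda$, which are bounded by $1/n$.

The density $\gamma_l$ is unimodal, so its total variation is at most $2l^{-1/2}$. Hence $|Eu(x+S_l/n)|\le2n\epsilon l^{-1/2}$ for all $x$, and

$$\sum_{i>l}|E(\xi_i\mid\mathcal F_{i-l})|\le2n\epsilon l^{-1/2}.$$

Along each residue class modulo $l$, the rv's $\xi_i-E(\xi_i\mid\mathcal F_{i-l})$, $l<i\le n$, are martingale differences bounded by $2/n$, and there are at most $n/l$ of them. Their sum over all $l$ classes therefore has $k$-norm at most $C_k\sqrt{l/n}$. The first $l$ terms contribute at most $l/n$. The choice of $l$ gives the assertion. $\square$

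### 4. A Maximal Inequality

**Theorem 4.1:** *Suppose that $\int f(t+h)w(t)\,dt\le\kappa$ for all $h\in\mathbb R$, where $0<\kappa\le1/2$. Then, for every $0<s<1$,*

$$E\sup_{n\ge1/\kappa}L_n(w,f)\le C_s\kappa^s.$$

**Proof:** Put $Z_n=(L_n(w,f)-\kappa)_+$. Let $N$ run over the powers of two with $N\ge\max(2,1/(2\kappa))$, and let $n,m\in[N,2N]$. We establish three estimates.

First, apply Lemma 3.2 to $H(t,x)=w(t)f(x)$. Since $\max_iV_i\le1/n\le2\kappa$,

$$\|Z_n\|_k\le C_k\kappa\log(e/\kappa). \tag{4.1}$$

Second, let $\tau=|m-n|/N>0$. For each $t$, the difference $\mathbb G_m(t)-\mathbb G_n(t)$ is a linear combination of independent centered indicators whose squared coefficients sum to $|m-n|/(mn)$. As $\int_T|\mathbb G_m^{-1}-\mathbb G_n^{-1}|\,d\lambda=\int_T|\mathbb G_m-\mathbb G_n|\,d\lambda$, it follows that

$$\|L_m(w,f_\epsilon)-L_n(w,f_\epsilon)\|_k\le C_k\epsilon^{-1}\sqrt{\tau/N}.$$

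Take $\epsilon=\tau^{1/3}N^{-1/2}$. Lemma 3.3 and the inequality $\tau\ge1/N$ give

$$\|Z_m-Z_n\|_k\le C_k\tau^{1/6}. \tag{4.2}$$

Third, for $0<\sigma\le1$ put $\epsilon=\sigma N^{-1/2}$ and $\epsilon'=\sigma^{-1}N^{-1/2}$. Let $d_N(\sigma)$ be the norm of $f_\epsilon-f_{\epsilon'}$ in $\mathbb L_2(\mathbb R)$. The hypothesis implies $\int wf_{\epsilon'}\,d\lambda\le\kappa$, so

$$Z_n\le|L_n(w,f-f_\epsilon)|+\frac1n\sum_{i=1}^n|f_\epsilon-f_{\epsilon'}|(U_i)+\frac1{\epsilon'}\int_T|\mathbb G_n(t)-t|\,dt.$$

The three terms have $k$-norms at most $C_k(\sigma^{1/2}+N^{-1/2})$, $d_N(\sigma)+C_kN^{-1/2}$ and $C_k\sigma$. Thus

$$\|Z_n\|_k\le C_k(\omega_N+N^{-1/2}),\qquad\omega_N:=\inf_{0<\sigma\le1}\big[\sigma^{1/2}+d_N(\sigma)\big]\le1. \tag{4.3}$$

We claim that $\sum_N\omega_N^3\le C$. The Fourier multiplier of $f\mapsto f_\epsilon-f_{\epsilon'}$ satisfies

$$\Big|\frac{\sin\epsilon\xi}{\epsilon\xi}-\frac{\sin\epsilon'\xi}{\epsilon'\xi}\Big|\le2\min\Big(1,\frac{|\xi|}{\sigma\sqrt N},\frac{\sqrt N}{\sigma|\xi|}\Big).$$

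The squares of these bounds have sum over $N$ at most $C\log(e/\sigma)$, uniformly in $\xi$. By Plancherel's theorem, $\sum_Nd_N(\sigma)^2\le C\log(e/\sigma)$. Now $\omega_N>2\sigma^{1/2}$ implies $d_N(\sigma)^2>\sigma$. Hence, for $0<y\le1$, the number of $N$ with $\omega_N>y$ is at most $Cy^{-2}\log(e/y)$. Integration against $3y^2\,dy$ proves the claim.

Choose $\theta>0$ with $1-2\theta>s$, and an integer $k>6/\theta$. Put

$$\alpha_N=\kappa^s(\omega_N+N^{-1/2})^\theta.$$

Taking a geometric mean of (4.1), (4.2) and (4.3) with weights $1-2\theta$, $\theta$ and $\theta$, we obtain $\|Z_m-Z_n\|_k\le C_s\alpha_N\tau^{\theta/6}$. Using $Z_N\le1$ in place of (4.2), we also obtain $\|Z_N\|_k\le C_s\alpha_N$.

For $0\le j\le\log_2N$, divide $[N,2N]$ into $2^j$ equal intervals. Each difference $Z_n-Z_N$ is a sum of increments over such intervals, at most one for each $j$. Therefore

$$\Big\|\max_{N\le n\le2N}Z_n\Big\|_k\le C_s\alpha_N\Big(1+\sum_{j\ge0}2^{j/k-j\theta/6}\Big)\le C_s\alpha_N.$$

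Since $k\theta>3$, the claim gives $\sum_N\alpha_N^k\le C_s\kappa^{sk}$. Thus $\|\sup_{n\ge1/\kappa}Z_n\|_k\le C_s\kappa^s$, which proves the theorem. $\square$

### 5. $L$-Statistics Satisfying the Laws of Large Numbers

From now on constants may depend on the exponents, on the given functions and distributions, and on a fixed $\epsilon>0$, but not on the sample size. Sums over $N$ run over powers of two. We first suppose that

$$J=0\text{ outside }(0,1/2],\qquad K:=\sup_{h\in\mathbb R}\int_T(1+|g(t+h)|)^p(1+|J(t)|)^q\,dt<\infty. \tag{5.1}$$

The next statement reduces both laws to the behavior of the largest summand.

**Proposition 5.1:** *Assume (5.1) with $r:=\min(p,q)>1$, and define $M_n$ by (2.6) with $Y_i=g(U_i)$. For every integer $k>r/(r-1)$,*

$$\Big(\Big|L_n(J,g)-\int_TJg\,d\lambda\Big|-kM_n\Big)_+\to0\quad\text{a.s.}$$

*Moreover, $M_n\to0$ in probability.*

**Proof:** For integers $a,b\ge0$, let

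$$\Gamma_a=\{x\in T:2^a\le1+|g(x)|<2^{a+1}\},\qquad F_b=\{t\in(0,1/2]:2^b\le1+|J(t)|<2^{b+1}\}.$$

Then $L_n(J,g)=\sum_{a,b}L_n(J\mathbb 1_{F_b},g\mathbb 1_{\Gamma_a})$. Fix $m$ with $K2^{-rm}\le1/2$. For $n\ge2^{rm}$ we divide the terms into three groups.

The terms with $a+b\le m$ involve bounded functions. By van Zwet's theorem their sum converges a.s. to $\sum_{a+b\le m}\int_{\Gamma_a\cap F_b}Jg\,d\lambda$. This number tends to $\int_TJg\,d\lambda$ as $m\to\infty$.

The terms with $a+b>m$ and $2^{r(a+b)}\le n$ have total absolute value at most

$$R_m:=\sum_{a+b>m}2^{a+b+2}\sup_{n\ge2^{r(a+b)}}L_n(\mathbb 1_{F_b},\mathbb 1_{\Gamma_a}).$$

By (5.1), and since $K\ge1$, Theorem 4.1 applies to each supremum with $\kappa=K2^{-r(a+b)}$. For a fixed $s\in(1/r,1)$ it gives $ER_m\le C\sum_{a+b>m}2^{(a+b)(1-rs)}\to0$. The sequence $R_m$ is nonincreasing, so $R_m\to0$ a.s.

The remaining terms have total absolute value at most $\sum_iV_i$, where the $V_i$ are defined as in Lemma 3.2 from

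$$H(t,x)=|J(t)g(x)|\,\mathbb 1\{(1+|J(t)|)(1+|g(x)|)>n^{1/r}\}.$$

Here we may take $\kappa=Kn^{1/r-1}$, and $\max_iV_i\le M_n$. Consequently

$$E\Big(\sum_iV_i-kM_n\Big)_+^k\le C(n^{1/r-1}\log n)^k.$$

This bound is summable in $n$, so $(\sum_iV_i-kM_n)_+\to0$ a.s. Letting $n\to\infty$ and then $m\to\infty$ proves the first assertion.

Finally, Hölder's inequality and Lemma 3.2 with $k=1$ give

$$EM_n^r\le n^{1-r}E\sum_i\int_{I_{ni}}|J(t)g(U_{n:i})|^r\,dt\le Cn^{1-r}\log n\to0.\qquad\square$$

Put $\mu_{Nj}=\int_{I_{Nj}}|J|\,d\lambda$.

**Lemma 5.2:** *For iid pairs $(U_i,Y_i)$, $\epsilon>0$ and $0<A\le\infty$,*

$$\Pr\Big(\max_{N\le n\le2N}M_n>2\epsilon\Big)\le2N\Pr(|Y_1|>A)+CN\sum_{j=1}^NE\Big[\mathbb 1\{|Y_1|\mu_{Nj}>\epsilon,\ |Y_1|\le A\}\,e^{-\sqrt N|U_1-j/N|}\Big]. \tag{5.2}$$

**Proof:** For $n\ge N$, the cell $\Delta_{ni}$ meets at most two cells $I_{Nj}$, and these satisfy $|\mathbb G_n(U_i)-j/N|\le1/N$. Thus $M_n>2\epsilon$ implies that, for some $i\le n$ and some $j$,

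$$|Y_i|\mu_{Nj}>\epsilon\quad\text{and}\quad\Big|\sum_{l\le n,\,l\ne i}(\mathbb 1\{U_l\le U_i\}-U_i)\Big|\ge N|U_i-j/N|-2.$$

Condition on $(U_i,Y_i)$ and put $d=\sqrt N|U_i-j/N|$. By the maximal form of Hoeffding's inequality [8], the second inequality holds for some $n\le2N$ with probability at most $2\exp(-(d-2)_+^2)\le Ce^{-d}$. Discard the event $\max_{i\le2N}|Y_i|>A$ and sum over $i$ and $j$. $\square$

**Theorem 5.3:** *Let $1<p,q<\infty$. Assume (2.3), or assume (2.2) with $p=q=r$. Then $L_n(J,g)$ satisfies the WLLN. If (2.4) or (2.5) holds, it satisfies the SLLN.*

**Proof:** We first reduce to (5.1). Divide $T$ into an even number of equal intervals $T_j$ of length at most $\delta/2$, and consider the pairs $(J\mathbb 1_{T_j},g\mathbb 1_{T_l})$ separately. If $|j-l|\ge2$, then by the Glivenko–Cantelli theorem the statistic is a.s. zero for large $n$, as is its proposed limit.

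If $|j-l|\le1$, the translated product vanishes for $|h|>\delta$. Under (2.3) we have $g\in\mathbb L_p$ and $J\in\mathbb L_q$, so the supremum in (5.1) is finite for this pair. Under (2.2), integration over $h$ gives

$$\int_{T_j}|J|^r\,d\lambda\int_{T_l}|g|^r\,d\lambda<\infty.$$

Either one factor is zero and the statistic vanishes a.s., or both are finite and the same conclusion follows. Using the reflection $t\mapsto1-t$ when necessary, we may now assume (5.1).

Proposition 5.1 gives the WLLN. For the SLLN it suffices to show that the right side of (5.2), with $Y_i=g(U_i)$, is summable over $N$ for every $\epsilon>0$.

Integrate the bound in (5.1) against $e^{-\sqrt N|h|}\,dh$, and use $\mu_{Nj}^q\le N^{1-q}\int_{I_{Nj}}|J|^q\,d\lambda$. This yields

$$N\sum_j\mu_{Nj}^q\int_T|g(x)|^pe^{-\sqrt N|x-j/N|}\,dx\le CN^{3/2-q}. \tag{5.3}$$

Note also that $p/q=p-1/2$ on the line $1/(2p)+1/q=1$, so (2.5) implies $p\ge2q$.

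Suppose $p\le q$, so that (2.4) holds. Take $A=N^{1/p}$. The first term in (5.2) is summable because $g\in\mathbb L_p$. The indicator in the second is at most $\epsilon^{-q}A^{q-p}|Y_1|^p\mu_{Nj}^q$. By (5.3) that term is at most $CN^{1/2+q/p-q}$, and the exponent is negative.

Suppose $p>q$. Take $A=\infty$ and put $\beta_N=N^{1-1/q}\max_j\mu_{Nj}$. The indicator is at most $\epsilon^{-p}|Y_1|^p\mu_{Nj}^p$, so (5.3) bounds the right side of (5.2) by

$$CN^{1/2+p/q-p}\beta_N^{p-q}. \tag{5.4}$$

Let $J^{**}(t)$ be the mean over $(0,t)$ of the nonincreasing rearrangement of $|J|$. Then $\beta_N\le N^{-1/q}J^{**}(1/N)$, and Hardy's inequality gives

$$\sum_N\beta_N^q\le2\int_T(J^{**})^q\,d\lambda<\infty.$$

Under (2.4) the power of $N$ in (5.4) is negative. Under (2.5) it is zero and $p-q\ge q$. In both cases (5.4) is summable. $\square$

### 6. $L$-Statistics Violating the Laws of Large Numbers

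We begin with the weak law.

**Proposition 6.1:** *Let $0<a<1$. Let $g(t)=(t-1/2)^{-a}$ on $(1/2,1)$ and $J(t)=(1/2-t)^{a-1}$ on $(0,1/2)$, both being zero elsewhere. Then $Jg=0$ and (2.2) holds with $r=1$, but the WLLN fails. If $1\le p,q<\infty$ and $1/p+1/q>1$, one can choose $a$ so that $g\in\mathbb L_p$ and $J\in\mathbb L_q$.*

**Proof:** The integral in (2.2) vanishes for $h\le0$. For $h>0$ it is at most $\int_0^h(h-s)^{-a}s^{a-1}\,ds=\pi/\sin\pi a$. On the event

$$\mathbb G_n^{-1}(1/2-n^{-1/2})>1/2,\qquad\mathbb G_n^{-1}(1/2)\le1/2+2n^{-1/2},$$

we have $L_n(J,g)\ge2^{-a}/a\ge1/2$. By the central limit theorem, the lower limit of the probability of this event is at least $\Pr(Z>2)-\Pr(Z>4)>0$, where $Z$ is standard normal. For the last assertion take $1-1/q<a<1/p$. $\square$

The examples for the strong law rest on the fact that a moving rank cannot jump over a narrow peak of $J$. Let $N_2=2$, and for $k\ge3$ let $N_k$ be integers with $\sqrt{N_k}\ge3N_{k-1}$. Put $\delta_k=N_k^{-1/2}$. Given finite sets $X_k\subset[1/4,1/2]$, define

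$$F_k=\bigcup_{x\in X_k}(x-2/N_k,x],\qquad W_k=\bigcup_{x\in X_k}[x+\delta_k,x+2\delta_k]. \tag{6.1}$$

We call the intervals forming $F_k$ *peaks* and those forming $W_k$ *windows*.

**Lemma 6.2:** *Let $J\ge0$ and $Y_1\ge0$. Suppose that, for all large $k$,*

$$J\ge B_k\ \text{ a.e. on }F_k,\qquad\Pr(U_1\in W_k,\ Y_1\ge A_k)\ge\frac1{kN_k},$$

*where $A_k,B_k>0$ and $A_kB_k/N_k\to\infty$. Then $\limsup_n\Lambda_n=\infty$ a.s.*

**Proof:** Let $k$ be large and write $N=N_k$. The law of $(U_1,Y_1)$ has no atoms, so there is a Borel set $Q_k\subset W_k\times[A_k,\infty)$ of probability exactly $1/(kN)$. For $2N_{k-1}<i\le N$, let $\Omega_{ki}$ be the event that $(U_i,Y_i)\in Q_k$ and

$$0\le\sum_{2N_{k-1}<l\le N,\ l\ne i}(\mathbb 1\{U_l\le U_i\}-U_i)\le\sqrt N,\qquad\sum_{N<l\le2N}(\mathbb 1\{U_l\le U_i\}-U_i)\le-6\sqrt N.$$

Given $(U_i,Y_i)$, the two sums are independent. Since $W_k\subset[1/4,3/4]$, the Berry–Esseen theorem gives $\Pr(\Omega_{ki})\ge c/(kN)$ with an absolute constant $c>0$. Also $\Pr(\Omega_{ki}\cap\Omega_{ki'})\le(kN)^{-2}$ for $i\ne i'$. By Bonferroni's inequality, the event $\Omega_k=\bigcup_i\Omega_{ki}$ has probability at least $c/(2k)-1/(2k^2)$. The events $\Omega_k$ depend on disjoint blocks of observations, so a.s. infinitely many of them occur.

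On $\Omega_{ki}$, choose $x\in X_k$ with $U_i\in[x+\delta_k,x+2\delta_k]$. At most $2N_{k-1}+1\le\sqrt N$ indices are missing from the two sums, and each missing term has absolute value less than $1$. Hence

$$\mathbb G_N(U_i)>U_i-\delta_k\ge x,\qquad\mathbb G_{2N}(U_i)\le U_i-2\delta_k\le x.$$

Let $n\in(N,2N]$ be the first index with $\mathbb G_n(U_i)\le x$. Since $|\mathbb G_n-\mathbb G_{n-1}|\le1/n$, we have $\Delta_{ni}\subset(x-2/N,x]$. Thus $\Lambda_n\ge A_kB_k/(2N)$. $\square$

**Theorem 6.3:** *Let $1\le p,q<\infty$, and suppose that neither (2.4) nor (2.5) holds. Then there are nonnegative $J$ and $g$ such that*

$$\sup_{h\in\mathbb R}\int_T(1+g(t+h))^p(1+J(t))^q\,dt<\infty\quad\text{and}\quad\limsup_nL_n(J,g)=\infty\ \text{ a.s.}$$

*If $1/(2p)+1/q>1$, they can be chosen so that also $\sup_{\phi\in\mathcal B_R}\int_Tg(\phi)^pJ^q\,d\lambda<\infty$ for every $R$.*

**Proof:** Put $e_k=1/(k\log^2k)$ for $k\ge3$, and write $\langle f,w\rangle(h)=\int f(t+h)w(t)\,dt$.

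At stage $k$ we choose a set $X_k$ of $m_k$ points whose nonzero differences are all distinct. We then choose $N_k$, which may be taken as large as we please. In particular, the peaks and windows of stage $k$ will be disjoint subsets of $T$, and the intervals $d+[\delta_k,3\delta_k]$, $d\in X_k-X_k$, will be disjoint. The heights will satisfy $A_kB_k=N_k\log k$. Define

$$a_k=\frac{A_k^p}{kN_k},\quad b_k=\frac{2B_k^q}{N_k},\quad c_k=\frac{a_kb_k}{\delta_k},\qquad\bar f_k=\frac{a_k}{m_k\delta_k}\mathbb 1_{W_k},\quad w_k=B_k^q\mathbb 1_{F_k}.$$

Thus $\int\bar f_k\,d\lambda=a_k$, and $w_k$ has mass $b_k$ on each peak. Put $w=\sum_kw_k$, and let $w_{<k}$ and $w_{>k}$ be the sums over $j<k$ and $j>k$. We first arrange that

$$\sum_ka_k<\infty,\qquad\int w\,d\lambda<\infty,\qquad\sup_h\sum_k\langle\bar f_k,w\rangle(h)<\infty. \tag{6.2}$$

The window at $x$ and the peak at $x'$ contribute at most $c_k/m_k$ to $\langle\bar f_k,w_k\rangle(h)$, and only when $h\in x-x'+[\delta_k,3\delta_k]$. Therefore

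$$\langle\bar f_k,w_k\rangle\le c_k\mathbb 1_{[\delta_k,3\delta_k]}+c_k/m_k, \tag{6.3}$$

and the last term can be omitted if $m_k=1$. The intervals $[\delta_k,3\delta_k]$ are disjoint. Hence these diagonal terms have a bounded sum, provided $(c_k)$ is bounded and each $m_k$ is either $1$ or at least $2^k$.

The hypothesis on $(p,q)$ leaves two cases.

*Case I: $1/p+1/(2q)\ge1$.* Take $A_k^p=N_k/\log^2k$, so that $a_k=e_k$. Since $q(1-1/p)\le1/2$, we have $b_k\le2\delta_k(\log k)^{3q}$. In particular $(c_k)$ is bounded.

Let $v_k$ be the total variation of the step function $w_{<k}$, and choose $m_k\ge\max(2^k,v_k)$. Divide $[1/4,1/2]$ into $m_k$ equal intervals, and let $X_k$ contain one interior point of each, with distinct nonzero differences. Take $N_k$ so large that each window lies in the corresponding interval and

$$m_kb_k\Big(1+\sum_{j<k}\sup\bar f_j\Big)\le2^{-k}.$$

This gives $\int w\,d\lambda\le1$ and $\sum_j\langle\bar f_j,w_{>j}\rangle\le1$. On the translate by $-h$ of each of the $m_k$ intervals, bound $w_{<k}$ by its mean plus its oscillation. We obtain

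$$\langle\bar f_k,w_{<k}\rangle(h)\le a_k\Big(4\int w\,d\lambda+\frac{v_k}{m_k}\Big)\le5e_k.$$

Together with (6.3), this proves (6.2).

*Case II: $1/(2p)+1/q>1$, or $1/(2p)+1/q=1$ and $p<5/2$.* Take $X_k=\{1/4+4^{-k}\}$ and $B_k^q=e_kN_k/2$. Then $b_k=e_k$, so $w$ is integrable, and

$$c_k=2^{p/q}k^{-1}(\log k)^pe_k^{1-p/q}N_k^{p-p/q-1/2}.$$

If $1/(2p)+1/q>1$, the power of $N_k$ is negative, and we take $N_k$ so large that $c_k\le2^{-k}e_k$. Otherwise that power is zero and $p/q=p-1/2<2$. Then $c_k$ is a constant times $k^{p/q-2}$ times a power of $\log k$. In either event $(c_k)$ is bounded.

Choose $l_k>k$ with $\sum_{j>l_k}e_j\le e_k$. Since $a_k=c_k\delta_k/e_k$, we may take $N_k$ so large that

$$a_k(1+\sup w_{<k})\le2^{-k},\qquad\delta_k<4^{-l_k}.$$

The first condition gives $\sum_ka_k\le1$ and $\sum_k\langle\bar f_k,w_{<k}\rangle\le1$. By the second, the peaks $F_j$ with $k<j\le l_k$ are more than $\delta_k$ apart, so $W_k-h$ meets at most one of them. Hence

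$$\langle\bar f_k,w_{>k}\rangle(h)=\frac{c_k}{e_k}\int_{W_k-h}w_{>k}\,d\lambda\le2c_k.$$

The left side vanishes unless $h\in[\frac34\,4^{-k},\frac32\,4^{-k}]$, and these intervals are disjoint. With (6.3), this proves (6.2) in Case II.

*Construction of $g$.* All the $N_k$, and hence $w$, are now fixed. Divide each window of $W_k$ into the same large number of equal pieces. Keep the same initial fraction of each piece, so that the resulting set $\Gamma_k$ has measure $1/(kN_k)$. Put $f_k=A_k^p\mathbb 1_{\Gamma_k}$. Then $f_k$ and $\bar f_k$ have equal integrals over every piece.

As in Fejér's lemma, $\sup_h|\langle f_k-\bar f_k,w\rangle(h)|$ tends to zero as the number of pieces grows. Indeed, this is clear with a uniformly continuous function in place of $w$. It follows for $w$ by approximation in $\mathbb L_1$, because $|f_k-\bar f_k|\le A_k^p$. Use enough pieces to make this supremum at most $2^{-k}$.

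Put $g=(\sum_kf_k)^{1/p}$ and $J=w^{1/q}$, redefined as zero on the null sets where they are infinite. The required bound on translates follows from (6.2). Lemma 6.2 with $Y_i=g(U_i)$ gives $\limsup_nL_n(J,g)=\infty$ a.s.

*The last assertion.* If $1/(2p)+1/q>1$, use Case II, where $\sup\bar f_k=c_k/e_k\le2^{-k}$. For each $k$ choose $l$ with $A_k^p\sum_{j>l}e_j\le2^{-k}$, and make the pieces of $W_k$ shorter than $1/N_l$.

Let $\phi\in\mathcal B_R$. For $j\le l$, the pieces meeting the interval $\phi(F_j)$ have total length at most $4R/N_j$. Hence

$$\int_Tf_k(\phi)w_j\,d\lambda\le RB_j^q\int_{\phi(F_j)}f_k\,d\lambda\le2R^2\,2^{-k}e_j.$$

For $j>l$ the integral on the left is at most $A_k^pe_j$. Summation over $j$ and $k$ gives a finite bound that does not depend on $\phi\in\mathcal B_R$. $\square$

**Remark:** The same thinning shows that Theorem 5.3 covers pairs for which the conditions of [11] and [14] fail even locally. Given $J\in\mathbb L_q$, take sets $\Gamma_k$ of measure $2^{-k^2}$ spread over sufficiently many equal pieces of $T$, and put $g^p=\sum_k2^{k^2-k}\mathbb 1_{\Gamma_k}$. Then (2.3) holds, although $g^s$ is not integrable on any subinterval of $T$ when $s>p$.

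### 7. Linear Functions of Independent Concomitants

For independent concomitants the admissible region has the same interior as in Corollary 2.2, but contains both critical edges.

**Theorem 7.1:** *Let $1\le p,q<\infty$. The relation $\Lambda_n\to EY_1\int_TJ\,d\lambda$ holds a.s. for every $J\in\mathbb L_q$ and every $Y_1$ independent of $U_1$ with $E|Y_1|^p<\infty$ if and only if*

$$\frac1p+\frac1{2q}\le1\quad\text{and}\quad\frac1{2p}+\frac1q\le1. \tag{7.1}$$

**Proof:** Assume (7.1), so that $p,q>1$. By linearity we may take $J\ge0$ and $Y_1\ge0$. The weights $w_{ni}=\int_{\Delta_{ni}}J\,d\lambda$ are independent of the $Y_i$. They sum to $\int_TJ\,d\lambda$, and each is at most $Cn^{1/q-1}$.

Fix $0<\beta<(1-1/q)/2$. Hoeffding's inequality, applied conditionally on the $U_i$, and the Borel–Cantelli lemma show that

$$\sum_iw_{ni}Y_i\mathbb 1\{Y_i\le n^\beta\}\to EY_1\int_TJ\,d\lambda\quad\text{a.s.}$$

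The remaining terms $V_i=w_{ni}Y_i\mathbb 1\{Y_i>n^\beta\}$ are conditionally independent, and their conditional means sum to at most $Cn^{-\beta(p-1)}$. By (3.2) with $k\beta(p-1)>1$, we have $(\sum_iV_i-kM_n)_+\to0$ a.s. It remains to show that $M_n\to0$ a.s.

Let $J_N=N\mu_{Nj}$ on $I_{Nj}$. Then $J_N\le CN^{1/q}$, and $\sup_NJ_N\in\mathbb L_q$ by Doob's inequality. By Lemma 5.2 with $A=N^{1/p}$ and independence, it suffices to prove that

$$\sum_NN^{3/2}\,\mathbb 1\{Y_1J_N(U_1)>\epsilon N,\ Y_1\le N^{1/p}\} \tag{7.2}$$

has finite expectation.

Put $y=1+Y_1$ and $z=1+\sup_NJ_N(U_1)$, and let $p',q'$ be the conjugate exponents of $p,q$. A nonzero term in (7.2) requires $N\le C\zeta$, where $\zeta=\min(yz,y^{q'},z^{p'})$. So the sum is at most $C\zeta^{3/2}$. We claim that $\zeta^{3/2}\le y^pz^q$. This is clear if $p,q\ge3/2$. If $q<3/2$, then (7.1) gives

$$\zeta^{3/2}\le(yz)^q\,y^{q'(3/2-q)}=y^{q'/2}z^q\le y^pz^q,$$

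and the case $p<3/2$ is symmetric. Since $Ey^pz^q=Ey^p\,Ez^q<\infty$, sufficiency is proved.

If (7.1) fails, choose $0<a<1/p$ and $0<b<1/q$ with $a/2+b>1$ or $a+b/2>1$. Let $\Pr(Y_1\ge y)=y^{-1/a}$ for $y\ge1$, so that $EY_1^p<\infty$. In the notation of (6.1), take

$$X_k=\{1/4\},\qquad A_k=N_k^{a/2},\qquad B_k=N_k^b$$

in the first case, and

$$X_k=[1/4,1/2]\cap\delta_k\mathbb Z,\qquad A_k=N_k^a,\qquad B_k=N_k^{b/2}$$

in the second. Put $J=\sum_kB_k\mathbb 1_{F_k}$. The $\mathbb L_q$-norm of the $k$th term is at most $CN_k^{b-1/q}$ in the first case and $CN_k^{(b-1/q)/2}$ in the second, so $J\in\mathbb L_q$.

In both cases $A_kB_k/N_k\to\infty$, and $\Pr(U_1\in W_k,\ Y_1\ge A_k)\ge1/(5N_k)$ for large $k$. Lemma 6.2 gives $\limsup_n\Lambda_n=\infty$ a.s. $\square$
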